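# An elementary proof of the Goldenshluger–Pereverzev theorem on adaptive estimation of linear functionals in Hilbert scales

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 65J20.

*Key words and phrases.* Adaptive estimation, discretization, Hilbert scales, Lepskii's rule, linear functionals, regularization.

**Abstract**

We give a short proof of the risk bound of Goldenshluger and Pereverzev for adaptive estimation of a singular linear functional from indirect white noise observations, when the operator obeys a two-sided estimate in a Hilbert scale. The estimator, the class of regularization methods and the range of smoothness are theirs. The proof uses the spectral theorem and one Gaussian integral. It needs neither the Heinz inequality nor a separate treatment of the event on which the noise is large. Under the usual approximation condition on the design, the same argument covers discretized observations. We also correct the dependence on the radius of the solution ball in the preprint version of the theorem, and show that the correction is necessary.

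## 1 Introduction

Let $X$ be a real separable Hilbert space and $A$ an injective linear operator in $X$. An unknown element $x$ is accessible through the observations

$$y_\varepsilon(\phi)=\langle Ax,\phi\rangle+\varepsilon\xi(\phi),\qquad \phi\in X, \tag{1}$$

where $\xi$ is a centered Gaussian process with $\mathbb E\,\xi(\phi)\xi(\psi)=\langle\phi,\psi\rangle$. The quantity to be recovered is $\langle f,x\rangle$ for a given $f$. The risk of an estimate $\hat\ell$ on a set $W$ is

$$\mathcal R[\hat\ell;W]=\sup_{x\in W}\mathbb E\,|\hat\ell-\langle f,x\rangle|^2 .$$

Goldenshluger and Pereverzev (1999), cited below as [GP], combined regularization in a Hilbert scale with the selection rule of Lepskii (1990). Their main result, Theorem 4.1, says that a single estimate attains the optimal order of risk, up to a logarithm, on a whole family of balls of the scale. Their Theorem 5.1 extends this to Tikhonov regularization with finitely many observations.

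The proof in [GP] has an analytic part and a probabilistic part. The bias and variance bounds come from Tautenhahn (1996) and from the description by Natterer (1984) of the ranges of fractional powers. These results rest on the Heinz inequality; see Engl, Hanke and Neubauer (1996, Chapter 8). The selection rule is analyzed separately on an event where all stochastic errors are small and on its complement. The complement requires a second error bound, a tail estimate and the fourth moment of a Gaussian maximum. Discretization takes two further lemmas and a perturbation bound for fractional powers due to Plato and Vainikko (1990).

Both parts have been developed since. Abstract accounts of Lepskii's rule were given by Mathé (2006) and, for bounded noise, by Hofmann, Hofmann, Mathé and Plato (2020). Birgé (2001), Laurent, Ludeña and Prieur (2008), and Goldenshluger and Lepski (2011) obtained oracle inequalities for modified selection rules. On the analytic side, Hofmann and Mathé (2018) handled rough solutions by comparison with a smooth auxiliary element, in a variational argument specific to Tikhonov's method. Rastogi and Mathé (2020) treated general methods by means of smooth approximants and shifted operators, again with the Heinz inequality.

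The purpose of this note is to prove both theorems of [GP], for the original estimator, from two elementary observations.

1. At a fixed regularization parameter, a scalar inequality can take the place of the Heinz inequality (Lemma 3.1). It bounds the variance and the bias due to the low frequencies of $x$. The bias due to the high frequencies then follows from the variance bound and the triangle inequality. Discretization changes only a constant.
2. Lepskii's original rule satisfies an error bound for every realization of the noise (Lemma 4.1). The risk is obtained by integrating that bound.

Several devices are borrowed. Estimating through a shifted operator is standard in learning theory; see Caponnetto and De Vito (2007) and, with projections, Rudi, Camoriano and Rosasco (2015). Our splitting of $x$ is a form of the smooth approximation mentioned above. Examining the rejected index next to the selected one is a familiar step in bounding the probability that the rule stops early; see Lepski, Mammen and Spokoiny (1997). Collecting the noise in a positive-part remainder follows Goldenshluger and Lepski (2011). Our contribution is a combination of these devices that makes the auxiliary theory unnecessary. No result of the cited papers is used in the proofs.

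Section 2 fixes the assumptions. Section 3 bounds the bias and the variance. Section 4 proves the main theorem and compares it with the statement printed in [GP], whose dependence on the radius has to be corrected. Section 5 deals with discretized observations.

## 2 Formulation and assumptions

Let $L$ be a self-adjoint operator in $X$, bounded below by a positive constant. It generates the Hilbert scale $\{X_r\}_{r\in\mathbb R}$ with norms $\|u\|_r=\|L^ru\|$. The inner product extends to a pairing with $|\langle u,v\rangle|\le\|u\|_r\|v\|_{-r}$. If $P_t$ is the spectral projector of $L$ for the interval $(0,t]$, the spectral theorem gives

$$\|P_tx\|_r\le t^{r-\mu}\|x\|_\mu\quad(r\ge\mu),\qquad \|x-P_tx\|_r\le t^{r-\mu}\|x\|_\mu\quad(r\le\mu). \tag{2}$$

**Assumption 1** *There are $a\ge0$ and $d,D>0$ such that*

$$d\|u\|_{-a}\le\|Au\|\le D\|u\|_{-a},\qquad u\in X_{-a}.$$

In [GP] such an estimate is required at every level of the scale. This one level suffices for the main theorem.

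**Assumption 2** *The element $f$ lies in $X_\nu$ for some $\nu<a$.*

The solution sets are the balls $W_\mu(M)=\{x\in X_\mu:\|x\|_\mu\le M\}$ with $\mu>-\nu$. Throughout, we fix $s\ge\max\{0,-\nu\}$ and put $p=a+s$. Thus $0<a-\nu\le p$.

## 3 Regularized inverse estimator

A regularization method is a family of real Borel functions $g_\alpha$, $\alpha>0$, on $[0,\|AL^{-s}\|^2]$ such that, for some constant $G$,

$$(\lambda+\alpha)|g_\alpha(\lambda)|\le G,\qquad(\lambda+\alpha)|1-\lambda g_\alpha(\lambda)|\le G\alpha. \tag{3}$$

Every method admitted in [GP] has this property: add the two endpoint cases in each of their conditions (7) and (8). Tikhonov's method, $g_\alpha(\lambda)=(\lambda+\alpha)^{-1}$, has $G=1$.

Let $Q$ be an orthogonal projector in $X$. Only $Q=I$ is needed before Section 5. Put $H=QAL^{-s}$ and $T=H^*H$, and define

$$\phi_\alpha=Hg_\alpha(T)L^{-s}f,\qquad\hat\ell_\alpha=y_\varepsilon(\phi_\alpha). \tag{4}$$

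For $Q=I$ this is the estimate [GP, (9)]. Its error is

$$\hat\ell_\alpha-\langle f,x\rangle=\varepsilon\xi(\phi_\alpha)-b_\alpha(x),\qquad b_\alpha(x):=\langle f,x\rangle-\langle Ax,\phi_\alpha\rangle. \tag{5}$$

Fix $\alpha$, and set

$$t=\alpha^{-1/(2p)},\qquad S=(T+\alpha I)^{1/2},$$

so that $\|Sw\|^2=\|Hw\|^2+\alpha\|w\|^2$. The lower bound on $A$ enters only through the inequality

$$\|w\|_{-p}^2+\alpha\|w\|^2\le K^2\|Sw\|^2,\qquad w\in X. \tag{6}$$

For $Q=I$, Assumption 1 gives $d\|w\|_{-p}\le\|Hw\|$, so (6) holds with $K^2=1+d^{-2}$.

**Lemma 3.1** *If (6) holds and $0\le\gamma\le p$, then*

$$\|S^{-1}u\|\le Kt^{p-\gamma}\|u\|_\gamma,\qquad u\in X_\gamma .$$

**Proof** For $y>0$ we have $y^{-2\gamma}\le y^{-2p}+1$. With $y=\lambda/t$ this reads $\lambda^{-2\gamma}\le t^{2(p-\gamma)}(\lambda^{-2p}+\alpha)$. The spectral theorem for $L$ and (6) therefore give $\|w\|_{-\gamma}\le Kt^{p-\gamma}\|Sw\|$. Taking $w=S^{-2}u$, we get

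$$\|S^{-1}u\|^2=\langle u,w\rangle\le\|u\|_\gamma\|w\|_{-\gamma}\le Kt^{p-\gamma}\|u\|_\gamma\|S^{-1}u\|.\qquad\square$$

**Lemma 3.2** *Let Assumptions 1, 2 and conditions (3), (6) hold, and let $-\nu<\mu\le2s+a$. Then, for $x\in X_\mu$,*

$$\|\phi_\alpha\|\le Vt^{a-\nu},\qquad|b_\alpha(x)|\le Bt^{-(\mu+\nu)}\|x\|_\mu,$$

*where $V=GK\|f\|_\nu$ and $B=\|f\|_\nu+(D+K)V$.*

**Proof** Let $u=L^{-s}f$. Lemma 3.1 with $\gamma=s+\nu$ gives $\|S^{-1}u\|\le Kt^{a-\nu}\|f\|_\nu$. Hence, by (3),

$$\|\phi_\alpha\|\le\|Sg_\alpha(T)u\|=\|S^2g_\alpha(T)S^{-1}u\|\le G\|S^{-1}u\|\le Vt^{a-\nu}.$$

The bias is linear in $x$, so we bound it separately at $x'=P_tx$ and at $x''=x-P_tx$. For $x''$, the definition of $b_\alpha$, Assumption 1 and (2) give

$$|b_\alpha(x'')|\le\|f\|_\nu\|x''\|_{-\nu}+D\|\phi_\alpha\|\,\|x''\|_{-a}\le(\|f\|_\nu+DV)\,t^{-(\mu+\nu)}\|x\|_\mu.$$

For $x'$, put $w=L^sx'$. Since $Q\phi_\alpha=\phi_\alpha$, we have $\langle Ax',\phi_\alpha\rangle=\langle Hw,\phi_\alpha\rangle$, and so

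$$b_\alpha(x')=\langle(I-Tg_\alpha(T))u,w\rangle=\langle S^2(I-Tg_\alpha(T))S^{-1}u,\,S^{-1}w\rangle.$$

Lemma 3.1 with $\gamma=p$ and (2) give $\|S^{-1}w\|\le K\|x'\|_{2s+a}\le Kt^{2s+a-\mu}\|x\|_\mu$. By (3),

$$|b_\alpha(x')|\le\alpha G\|S^{-1}u\|\,\|S^{-1}w\|\le t^{-2p}\cdot Vt^{a-\nu}\cdot Kt^{2s+a-\mu}\|x\|_\mu=KVt^{-(\mu+\nu)}\|x\|_\mu.\qquad\square$$

## 4 Adaptive estimator

In this section $Q=I$ and $K^2=1+d^{-2}$. Fix $q>1$, and let $\alpha_0<\dots<\alpha_J$ be those of the numbers

$$\alpha_j=q^j\varepsilon^{2p/(a-\nu)},\qquad j=0,1,\dots,$$

that do not exceed $1$. Put $t_j=\alpha_j^{-1/(2p)}$ and $\sigma_j=\varkappa\varepsilon t_j^{a-\nu}$, where $\varkappa\ge1$. Both sequences decrease. The rule [GP, (19)] selects $\alpha_+=\alpha_k$, where

$$k=\max\{i\le J:\ |\hat\ell_{\alpha_i}-\hat\ell_{\alpha_j}|\le4\sigma_j\ \text{ for all }j\le i\}. \tag{7}$$

**Lemma 4.1** *Put $e_j=\hat\ell_{\alpha_j}-\langle f,x\rangle$. If $m\le J$ and $Z\ge0$ are such that $|e_j|\le\sigma_j+Z$ for all $j\le m$, then*

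$$|e_k|\le5\sigma_m+2Z.$$

**Proof** If $k\ge m$, then (7) gives $|e_k|\le|e_m|+4\sigma_m\le5\sigma_m+Z$. If $k<m$, the index $k+1$ fails the test in (7), so for some $j\le k$

$$4\sigma_j<|e_{k+1}-e_j|\le2\sigma_j+2Z.$$

Thus $\sigma_k\le\sigma_j<Z$, and $|e_k|\le\sigma_k+Z\le2Z$. $\square$

**Theorem 4.1** *Let Assumptions 1, 2 and condition (3) hold. Let $0<\varepsilon\le e^{-1}$ and $\varkappa=c\sqrt{\ln\varepsilon^{-1}}$ with $c\ge\max\{1,2V\}$. Then, for all $\mu\in(-\nu,2s+a]$ and $M>0$,*

$$\mathcal R[\hat\ell_{\alpha_+};W_\mu(M)]\le C\Big[M^{\frac{2(a-\nu)}{\mu+a}}(\varepsilon^2\ln\varepsilon^{-1})^{\frac{\mu+\nu}{\mu+a}}+\varepsilon^2\ln\varepsilon^{-1}+M^2\varepsilon^{\frac{2(\mu+\nu)}{a-\nu}}\Big], \tag{8}$$

*where $C$ depends only on $\nu,a,s,\|f\|_\nu,d,D,q,G$ and $c$. The last term can be omitted as soon as $\varepsilon$ is so small that*

$$M\varepsilon^{\frac{\mu+\nu}{a-\nu}}\le\sqrt{\ln\varepsilon^{-1}}. \tag{9}$$

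**Proof** Let $x\in W_\mu(M)$, and write

$$\delta=\varepsilon\sqrt{\ln\varepsilon^{-1}},\qquad\zeta=\max_{j\le J}\big(\varepsilon|\xi(\phi_{\alpha_j})|-\sigma_j\big)_+ .$$

By (5) and Lemma 3.2, we may apply Lemma 4.1 with $Z=BMt_m^{-(\mu+\nu)}+\zeta$. So, for every $m\le J$ and every realization of the noise,

$$|\hat\ell_{\alpha_+}-\langle f,x\rangle|\le5c\,\delta t_m^{a-\nu}+2BMt_m^{-(\mu+\nu)}+2\zeta. \tag{10}$$

We first bound $\zeta$. For a standard normal variable $N$ and $h\ge0$,

$$\mathbb E(|N|-h)_+^2=\sqrt{2/\pi}\int_0^\infty y^2e^{-(y+h)^2/2}\,dy\le e^{-h^2/2}.$$

Take $h=2\sqrt{\ln\varepsilon^{-1}}$. The standard deviation of $\varepsilon\xi(\phi_{\alpha_j})$ is at most $v_j:=V\varepsilon t_j^{a-\nu}=Vq^{-j(a-\nu)/(2p)}$, and $\sigma_j\ge hv_j$. Bounding the maximum by the sum, we obtain

$$\mathbb E\zeta^2\le e^{-h^2/2}\sum_jv_j^2\le\frac{V^2\varepsilon^2}{1-q^{-(a-\nu)/p}}. \tag{11}$$

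It remains to choose $m$. The functions $\delta t^{a-\nu}$ and $Mt^{-(\mu+\nu)}$ cross at $\tau=(M/\delta)^{1/(\mu+a)}$, where both equal

$$\rho=M^{\frac{a-\nu}{\mu+a}}\delta^{\frac{\mu+\nu}{\mu+a}}.$$

Let $m\le J$ be the largest index with $t_m\ge\min\{\tau,t_0\}$. The next point $q^{-1/(2p)}t_m$ is less than $\tau$ if $m<J$, and less than $1$ if $m=J$. Since $a-\nu\le p$, it follows that

$$\delta t_m^{a-\nu}\le\sqrt q\,\max\{\rho,\delta\},\qquad Mt_m^{-(\mu+\nu)}\le\max\{\rho,Mt_0^{-(\mu+\nu)}\}.$$

Insert these bounds in (10), square, and take expectations. As $t_0=\varepsilon^{-1/(a-\nu)}$ and $\varepsilon\le\delta$, (11) yields (8). Finally, (9) is equivalent to $\tau\le t_0$, and in that case $Mt_0^{-(\mu+\nu)}\le\rho$. $\square$

**Remark 4.1** The bound printed in the preprint, [GP, (22)], consists of the first two terms of (8), with $M^{(a-\nu)/(\mu+a)}$ in place of its square. It is asserted for small $\varepsilon$ under their condition (20), which bounds $M$ only from below.

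For $M\le1$, condition (9) is automatic, and Theorem 4.1 implies the printed bound as it stands. The same conclusion holds on any bounded range $M\le M_0$, with a constant depending on $M_0$. For unbounded $M$ the printed statement needs two corrections, both consistent with the proof in [GP]. Squaring their (24) gives the exponent of $M$ in (8). Their requirement that the right side of their (23) be at least $\alpha_0$ is, up to a constant, our (9).

Neither correction can be avoided. Let $\{\psi_i\}_{i\ge1}$ be an orthonormal basis of $X$, and take

$$L\psi_i=2^i\psi_i,\qquad A=L^{-a},\qquad f=\sum_i i^{-1}2^{-i\nu}\psi_i\in X_\nu .$$

(a) *The exponent of $M$.* Put $\varepsilon=2^{-i(a-\nu)}$ and $M=2^{i(\mu+\nu)}$. For large $i$, both (9) and [GP, (20)] hold. The elements $x=\pm2^{i\nu}\psi_i$ belong to $W_\mu(M)$ and satisfy $Ax=\pm\varepsilon\psi_i$ and $\langle f,x\rangle=\pm1/i$. Deciding between them amounts to testing $N(1,1)$ against $N(-1,1)$. Hence every estimate has risk at least $\mathbb P(N>1)/i^2$. The printed bound, however, decays exponentially in $i$.

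(b) *The upper restriction on $M$.* Fix $\varepsilon$, use Tikhonov's method, and let $x=M2^{-\mu}\psi_1$ with $M\to\infty$. By (7), $|\hat\ell_{\alpha_+}-\hat\ell_{\alpha_0}|\le4\varkappa$. The bias of $\hat\ell_{\alpha_+}$ is therefore at least $M2^{-\mu}|b_{\alpha_0}(\psi_1)|-4\varkappa$ in absolute value, and $b_{\alpha_0}(\psi_1)=2^{-\nu}\alpha_0/(\alpha_0+4^{-p})\ne0$. So the risk is at least of order $M^2$, while the first two terms of (8) are $o(M^2)$.

## 5 Discretization

Suppose now that (1) is observed only at finitely many elements of an orthonormal system $\psi_1,\psi_2,\dots$. Let $Q_n$ be the orthogonal projector onto the span of the first $n$ of them.

**Assumption 3** *There is a constant $\tilde c$ such that*

$$\|(I-Q_n)v\|\le\tilde c\,n^{-p}\|v\|_p\quad(v\in X_p,\ n\ge1),\qquad\text{and}\qquad\|Au\|_p\le D\|u\|_s\quad(u\in X_s).$$

These inequalities are the cases $r=a+s$ of Assumptions 3 and 1 of [GP], respectively.

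Fix any $c_0>0$, and choose integers $n(\alpha)\ge c_0\alpha^{-1/(2p)}$. Define $\hat\ell_\alpha$ by (4) with $Q=Q_{n(\alpha)}$. It depends only on $y_\varepsilon(\psi_1),\dots,y_\varepsilon(\psi_{n(\alpha)})$, and for Tikhonov's method it is the estimate [GP, (31)]. Select $\alpha_+$ by (7) as before.

**Theorem 5.1** *Let Assumptions 1–3 and condition (3) hold. Put $\beta=\tilde cDc_0^{-p}$, and define $V$ with $K^2=1+(1+\beta^2)d^{-2}$. Then Theorem 4.1 holds for the discretized estimate $\hat\ell_{\alpha_+}$, with $C$ depending also on $\beta$.*

**Proof** For $w\in X$, Assumption 3 gives

$$\|(I-Q)AL^{-s}w\|\le\tilde cD\,n(\alpha)^{-p}\|w\|\le\beta\sqrt\alpha\,\|w\|.$$

By Assumption 1 and Pythagoras' theorem,

$$d^2\|w\|_{-p}^2\le\|AL^{-s}w\|^2\le\|Hw\|^2+\beta^2\alpha\|w\|^2 .$$

Thus (6) holds with the stated $K$ for every $\alpha$, and Lemma 3.2 applies. The proof of Theorem 4.1 used no other property of the estimates $\hat\ell_\alpha$ than (5) and that lemma. $\square$

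With the corrections of Remark 4.1, this contains Theorem 5.1 of [GP], which concerns Tikhonov's method and a suitably chosen $c_0$. Here every method satisfying (3) and every $c_0>0$ is allowed.
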